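# Accurate Byzantine Agreement with Order-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Accurate Byzantine Agreement (ABA), $n$ synchronous processes repeatedly agree on a bit and then learn whether it was correct. Garg, Bridgman and Balasubramanian showed that if $f<n/3$ processes are faulty and some non-faulty process is inaccurate at most $b$ times, then $2(1+\epsilon)b+(2/\epsilon)\ln n$ mistakes suffice. No deterministic algorithm can lower the factor 2. We lower it to 1, in expectation, without a common coin, private channels or cryptography. Our adversary sees everything except future coin tosses, corrupts processes adaptively, and fixes the correct value at the start of each iteration. We show that the optimal expected number of mistakes is
$$b+\Theta\Big(\sqrt{b\ln n}+\ln n+\min\{b,\ f\sqrt{b/n}\}\Big)$$
for all $n\ge2$, $f<n/3$ and $b\ge0$. The lower bound covers every algorithm that draws its random choices from finite sets and always agrees and terminates. Our algorithm is not told $b$, $f$ or the number of iterations, and it makes at most $2(1+\epsilon)b+O(\epsilon^{-1}\ln n)$ mistakes whatever its coins do. If the faulty set is fixed in advance, a variant of the algorithm removes the term that depends on $f$.

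**Keywords:** Byzantine Agreement, Weighted Majority, Collective Coin Flipping, Regret

## 1 Introduction

A replicated controller has to do more than keep its replicas consistent. It also has to act well, and it often finds out afterwards whether it did. Garg, Bridgman and Balasubramanian [GBB11] modeled this as Accurate Byzantine Agreement with Feedback (ABA). In each iteration, the processes propose bits, agree on a decision, and are told whether the decision was correct. Suppose that fewer than a third of the processes are faulty and that some non-faulty process is wrong at most $b$ times. The at-least-one accuracy theorem [GBB11, Theorem 6] shows that weighted majority voting, run on top of Byzantine Agreement (BA) [PSL80], makes at most $2(1+\epsilon)b+(2/\epsilon)\ln n$ mistakes for small $\epsilon>0$. Thus, if the best process is wrong in a quarter of the iterations, the guarantee is no better than guessing. Can the system be asymptotically as accurate as its best non-faulty process?

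We call the expected number of mistakes minus $b$ the *regret*. Regret that is sublinear in $b$ requires random decisions, and the difficulty is that the processes must produce the randomness themselves. We work in the *full-information* model, where the faulty processes see all states and messages. A single random decision cannot be protected in this model when many processes can be corrupted adaptively. We therefore bound the total bias over all decisions.

In this paper, we give the Randomized ABA (RABA) algorithm. It computes a weighted average of the proposals and rounds it to 0 or 1 by a random walk. The right to move the walk circulates as a token. The feedback reveals how much each move helped or hurt, and a holder gives up the token once its net effect reaches a threshold. A non-faulty holder reaches the threshold slowly because its moves tend to cancel. A faulty holder can do only about one threshold's worth of damage before it is replaced.

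Without faults, the problem is prediction with expert advice. A deterministic learner can be forced to make at least $2b$ mistakes [LW94], and the binomial weights algorithm [CFHW96] is nearly optimal among such learners. A randomized learner has optimal regret $\Theta(\sqrt{b\ln n}+\ln n)$ [CFH+97, FHMM23]. Deterministic learners transfer to ABA directly. Randomized learners transfer when a common coin is available, for example over private channels [BGW88]. To our knowledge, no earlier ABA algorithm for the full-information model has a leading constant below 2.

Full-information coin flipping was introduced by Ben-Or and Linial [BL85]. Haitner and Karidi-Heller [HK20] showed that $\tilde O(\sqrt n)$ adaptive corruptions drive any coin-flipping protocol to one of its outcomes. Our lower bound adapts two of their ideas: tilting each message in proportion to its effect on the outcome, and treating large one-sided jumps separately. The closest recent result is due to Efron [Efr26], building on [EMM20]. It forces an event of probability $p$ with $O(\sqrt{n\log(1/p)})$ expected corruptions, made after seeing the victims' messages. That lemma suggests the same scale $f\sqrt{b/n}$. We do not use it, and our attack corrupts a process before its draw.

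Our algorithm also has familiar ingredients. Random-walk coins appear in [AH90], and rotating the source of randomness appears in [CC85]. Statistical tests on coin tosses were used for asynchronous BA by King and Saia [KS16] and by Huang, Pettie and Zhu [HPZ22]. The account that we keep for the token holder resembles the $\sigma$-correlation score discussed in [HPZ22]. These works seek one good coin in order to terminate, and they do not bound regret. Our contributions, all for $f<n/3$ in the model of Section 2, are as follows.

- *The RABA Algorithm*: We give an algorithm with a parameter $\epsilon\in(0,1]$ that always agrees and terminates. It has two accuracy guarantees.
  - *Accuracy in Every Execution*: It makes at most $2(1+\epsilon)b+O(\epsilon^{-1}\ln n)$ mistakes. This is the bound of [GBB11], up to the constant in the second term.
  - *Expected Accuracy*: Against an adaptive adversary, its regret is $O(R/\epsilon)$, where
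$$R=\sqrt{b\ln n}+\ln n+\min\{b,\ f\sqrt{b/n}\}.$$
- *Lower Bound*: Every algorithm with finite draws that always agrees and terminates has regret $\Omega(R)$ against some adaptive adversary. Hence $(1+o(1))b$ expected mistakes are achievable exactly when $b\gg\ln n+f^2/n$. Also, faults leave the order of the regret unchanged for all $b$ exactly when $f=O(\sqrt{n\ln n})$.
- *Static Faults*: If the faulty set is fixed in advance, a variant with elected leaders has regret $O(\sqrt{b\ln n}+\ln n)$ for constant $\epsilon$. This order is optimal even without faults.

## 2 Model and Definitions

There are $n\ge2$ processes $P_1,\dots,P_n$. Every pair is joined by a reliable channel on which the sender cannot be impersonated. Computation proceeds in synchronous rounds. Within a round, the processes take turns in index order. In its turn, a process makes one random *draw* from a finite set, with a distribution determined by its state, and prepares its messages. All messages are delivered at the end of the round. We assume exact real arithmetic and allow coins of any bias.

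The adversary is computationally unbounded. It sees all states, messages and past draws, but not future draws. An *adaptive* adversary may corrupt a process at any moment, even after seeing its draw. It then controls that process permanently, including its undelivered messages. A *static* adversary makes all its corruptions before the first iteration. A process is *faulty* if it is ever corrupted, and *non-faulty* otherwise.

The adversary also plays the environment. At the start of iteration $t$, it chooses all proposals and the correct value $y_t\in\{0,1\}$, based on the history so far. Each process is told only its own proposal. After the non-faulty processes have decided, all processes receive the feedback in a common round of the adversary's choice. A non-faulty process is *inaccurate* in iteration $t$ if its proposal differs from $y_t$. A decision that differs from $y_t$ is a *mistake*.

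**Definition 1** *(ABA against an $(f,b)$-Adversary) An $(f,b)$-adversary runs some finite number $T$ of iterations. In every execution, it corrupts at most $f$ processes, and some non-faulty process is inaccurate at most $b$ times. An algorithm is judged by the following properties.*

- *Agreement: In every iteration, the non-faulty processes make the same decision.*
- *Termination: Whatever the outcomes of the draws, they decide after finitely many rounds.*
- *Accuracy: The regret $E[M_T]-b$ should be small, where $M_T$ is the number of mistakes.*

It is essential that $y_t$ is fixed before the draws of iteration $t$. An adversary that could anticipate the decision would let half of the processes always propose 0 and the rest always propose 1, and would contradict $2b$ decisions in a row. Table 1 collects the notation.

**Table 1: Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
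| $y_t$ | Correct value | $p_t$ | Forecast, in $[0,1]$ |
| $m_t$ | 1 for a mistake, else 0 | $\ell_t$ | Forecast loss $\lvert p_t-y_t\rvert$ |
| $M_t$ | $m_1+\dots+m_t$ | $L_t$ | $\ell_1+\dots+\ell_t$ |
| $K$ | Level (threshold) | $D$ | Account of the token holder |

We use two standard facts. First, a martingale $X$ with $X_0=0$ satisfies Doob's inequality $E[\max_{s\le N}X_s^2]\le4E[X_N^2]$, and $E[X_N^2]$ is the expected sum of its squared increments. Second, for $u,A,B\ge0$,
$$u^2\le A+Bu\quad\Longrightarrow\quad u\le\sqrt A+B.\tag{1}$$

## 3 The RABA Algorithm

The algorithm (Figure 1) communicates only by *broadcasting* bits. To broadcast, the sender sends its bit to everyone, and a missing bit is read as 0. The processes then run a deterministic BA algorithm that tolerates $\lfloor(n-1)/3\rfloor$ faults, such as that of [BGP89], on the bits received. This takes a fixed number of rounds. All processes that are uncorrupted at the end obtain the same bit. If the sender is one of them, it is the bit that was sent.

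```
var
  B: array[1..n] of integer, initially 0;  // errors of each process
  L := 0;  M := 0;                         // forecast loss, mistakes
  k := 1;  K := 1/sqrt(n);  D := 0;        // token holder, level, account

procedure pass():
  D := 0;  k := k + 1;
  if (k > n) then { k := 1;  K := 2K; }

for t := 1, 2, ... do
  // Step 1: Agree on the proposals
  every P_j broadcasts its proposal; let V[j] be the agreed bit;

  // Step 2: Compute the forecast
  η := sqrt(ln(n) / (1 + L));
  for all j: W[j] := exp(-η * B[j]);
  p := (Σ_j W[j] * V[j]) / (Σ_j W[j]);

  // Step 3: Round the forecast
  last := 0;
  if (M + 1 > (2 + ε) * L) then            // guarded iteration
      if (p > 1/2) then x := 1 else x := 0;
  else                                     // coin iteration
      x := p;
      while (0 < x < 1) do                 // one move
          lo := max(0, x - K);  hi := min(1, x + K);
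          P_k tosses a bit that is 1 with probability
              (x - lo)/(hi - lo), and broadcasts it;
          if (agreed bit = 1) then x' := hi else x' := lo;
          if (0 < x' < 1) then pass() else last := x' - x;
          x := x';
  decide x;

  // Step 4: Obtain the correct value from the feedback
  if (decision was correct) then y := x else y := 1 - x;

  // Step 5: Update the counters and the account
  L := L + |p - y|;  M := M + |x - y|;
  for all j: B[j] := B[j] + |V[j] - y|;
  D := D + (1 - 2y) * last;
  if (|D| ≥ K) then pass();
endfor;
```

**Figure 1:** The RABA Algorithm, with parameter $0<\epsilon\le1$

In Step 1, the processes obtain a common vector of proposals, as in [GBB11]. In Step 2, they compute the weighted fraction $p$ of proposals equal to 1. A learner with a trusted coin would now decide 1 with probability $p$.

In Step 3, the processes first check whether they can afford another mistake. If they cannot, the iteration is *guarded* and $p$ is rounded to the nearest bit. Otherwise it is a *coin iteration*, and a walk starts at $p$. Each *move* has length at most $K$, and it has mean zero if the token holder follows the algorithm. A move is *final* if it reaches 0 or 1. A non-final move has length exactly $K$, and it passes the token at once.

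In Steps 4 and 5, the feedback is used to charge the final move to its holder. The token is passed if the account reaches $K$ in absolute value.

We call the period between two consecutive passes a *term*. The first term begins with the execution, and the last may be unfinished. The terms are grouped into *cycles* of $n$, one term for each process. Cycle $j=0,1,\dots$ has level $2^j/\sqrt n$.

**Theorem 1** *(Agreement & Termination) If $f<n/3$, the RABA algorithm satisfies agreement and termination. Over $T$ iterations, it uses at most $(n+1)T+n\lceil\frac12\log_2n\rceil$ instances of BA.*

**Proof:** Every variable is a function of the agreed bits and the common feedback. By induction, the non-faulty processes hold the same variables and make the same decisions.

Each iteration has $n$ broadcasts in Step 1 and at most one final move. Every non-final move ends a term. Once $K\ge1$, all moves are final, and this happens after $\lceil\frac12\log_2n\rceil$ cycles. So the entire execution has at most $n\lceil\frac12\log_2n\rceil$ non-final moves. ■

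## 4 Accuracy Guarantees of the RABA Algorithm

Throughout this section, we fix an adaptive $(f,b)$-adversary with $f<n/3$ and put
$$\Lambda=b+2\sqrt{(b+1)\ln n}+4\ln n.$$
Note that $\Lambda\ge1$ and $\Lambda=b+O(\sqrt{b\ln n}+\ln n)$.

### 4.1 Accuracy in Every Execution

We begin with the forecasts. The first lemma is standard, and we include its proof for completeness. The learning rate follows [ACG02], and the telescoping argument is as in [REGK14].

**Lemma 1** *(Forecast Loss) In every execution, $L_T\le\Lambda$.*

**Proof:** Let $B_t[j]$ be the value of $B[j]$ after iteration $t$. The proposals of non-faulty processes are broadcast faithfully, so $B_T[j]\le b$ for some $j$. Define
$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1n\sum_je^{-\eta B_t[j]}\Big).$$
Let $\eta_t=\sqrt{\ln n/(1+L_{t-1})}$. The weighted fraction of wrong entries of $V$ in iteration $t$ is $\ell_t$. Therefore
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)=-\frac1{\eta_t}\ln\big(1-(1-e^{-\eta_t})\ell_t\big)\ge\Big(1-\frac{\eta_t}2\Big)\ell_t.$$
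By the power mean inequality, $\Phi_t(\eta)$ is non-increasing in $\eta$. Since $\eta_t$ is non-increasing in $t$ and $\Phi_0=0$, the left sides sum to at most $\Phi_T(\eta_T)\le b+(\ln n)/\eta_T$.

Next, $1+L_{t-1}\ge L_t$ gives $\eta_t\ell_t\le2\sqrt{\ln n}\,(\sqrt{L_t}-\sqrt{L_{t-1}})$. Hence $L_T\le b+2u\sqrt{\ln n}$, where $u=\sqrt{1+L_T}$. By (1), $u\le\sqrt{b+1}+2\sqrt{\ln n}$. Substituting this bound gives the claim. ■

**Theorem 2** *(Accuracy in Every Execution) If $f<n/3$, then in every execution against an $(f,b)$-adversary,*
$$M_T\le(2+\epsilon)\Lambda\le2(1+\epsilon)b+O(\epsilon^{-1}\ln n).$$

**Proof:** We show by induction that $M_t\le(2+\epsilon)L_t$. In a coin iteration, $M_t\le M_{t-1}+1\le(2+\epsilon)L_{t-1}$. In a guarded iteration, a mistake implies $\ell_t\ge1/2$, so $m_t\le2\ell_t$. Lemma 1 now gives the first inequality.

The second follows from $2\sqrt{(b+1)\ln n}\le\frac\epsilon3(b+1)+\frac3\epsilon\ln n$ and $(2+\epsilon)(1+\epsilon/3)\le2+2\epsilon$. ■

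The guard could be harmful if it were used too often. The next lemma shows that its cost is controlled by the coin iterations. Let $Z_t$ be the sum of $m_s-\ell_s$ over the coin iterations $s\le t$, and let $Z^*=\max_{0\le t\le T}Z_t$.

**Lemma 2** *(Cost of the Guard) In every execution, $M_T\le\Lambda+(2/\epsilon)(Z^*+1)$.*

**Proof:** The first iteration is guarded. Let $u$ be the last guarded iteration. Since $m_s\le2\ell_s$ in guarded iterations,
$$(2+\epsilon)L_{u-1}<M_{u-1}+1\le2L_{u-1}+Z^*+1.$$
Thus $L_u\le(Z^*+1)/\epsilon+1$. The guarded iterations contribute at most $L_u$ to $M_T-L_T$, and the coin iterations contribute $Z_T$. So $M_T\le L_T+(1+1/\epsilon)(Z^*+1)$. Lemma 1 and $\epsilon\le1$ complete the proof. ■

### 4.2 Expected Accuracy

It remains to bound $E[Z^*]$. Consider a move from $x$ to $x'$ in an iteration with correct value $y$. Its *harm* is $h=(1-2y)(x'-x)$, which is the increase in the distance of the walk from $y$. The harms in coin iteration $t$ sum to $m_t-\ell_t$. Just before any move, $D$ equals the total harm of the earlier moves of the current term, and $|D|<K$. Every initial segment of a term therefore has total harm less than $2K$ in absolute value.

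We compare each move with an *intended* move to a position $\tilde x$. If the holder is uncorrupted just before its toss, then $\tilde x$ is the position that its toss prescribes. Otherwise $\tilde x=x$. Put $\tilde h=(1-2y)(\tilde x-x)$. Since $y$ is fixed before the toss, $\tilde h$ has mean zero given the entire past. If the holder is still uncorrupted when the broadcast ends, then $\tilde x=x'$.

The number of moves is bounded by Theorem 1, so Doob's inequality applies to the partial sums of the $\tilde h$. Let $S^*$ be the largest absolute value of these partial sums, and let $K^*$ be the level after iteration $T$. Define
$$\sigma^2=E\Big[\sum\tilde h^2\Big],\qquad\kappa=\sqrt{E[(K^*)^2]}.$$

**Lemma 3** *(Influence of Faulty Holders)*

*(a) In every execution, $Z^*\le S^*+8fK^*$.*

*(b) $\sigma^2\le\Lambda+4f\kappa$.*

**Proof:** Each process has at most one term per cycle, and the levels double. So the levels of all terms of faulty processes sum to at most $2fK^*$. In all other terms, the actual and intended moves coincide.

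(a) Take an initial segment of a term of level $K$. We claim that $\sum(h-\tilde h)\le4K$ over this segment. Consider the first move of the segment at whose end the holder is corrupted. If there is none, the sum is zero. Before this move $h=\tilde h$, and after it $\tilde h=0$. So the sum equals the total harm of the segment, minus the value of $D$ before this move, minus the $\tilde h$ of this move. That is at most $2K+K+K$. Summing over the terms of faulty processes gives $Z_t\le S^*+8fK^*$ for every $t$.

(b) Let $q(x)=x(1-x)$. A walk starts at $p_t$, where $q(p_t)\le\ell_t$, and it ends where $q=0$. Summing over all moves gives
$$\sum\big(q(x')-q(x)\big)\ge-\Lambda.$$
Since $\tilde x$ has conditional mean $x$, we have $E\big[\sum(q(\tilde x)-q(x))\big]=-\sigma^2$. Subtracting,
$$\sigma^2\le\Lambda+E\Big[\sum\big(q(x')-q(\tilde x)\big)\Big].$$
A final move has $q(x')=0$, so it contributes at most zero to the last sum. A term has at most one non-final move. That move contributes at most $|x'-\tilde x|\le2K$, because $q$ is 1-Lipschitz on $[0,1]$. The last sum is therefore at most $4fK^*$, and $E[K^*]\le\kappa$. ■

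We next show that the level grows slowly. The reason is that a cycle cannot end until every non-faulty process has produced a large fluctuation of its own.

**Lemma 4** *(Growth of the Level) $n\kappa^2\le1+96\sigma^2$.*

**Proof:** Let $S^{(i)}$ be the martingale that sums $\tilde h$ over the moves made by $P_i$, and let $S_i^*$ be its largest absolute value. Doob's inequality gives $\sum_iE[(S_i^*)^2]\le4\sigma^2$.

If no cycle is completed, then $(K^*)^2=1/n$. Otherwise the last completed cycle has level $K^*/2$. Consider the term of a non-faulty $P_i$ in that cycle. It ended either with a move of length $K^*/2$ or with $|D|\ge K^*/2$. In both cases, $S^{(i)}$ changed by at least $K^*/2$ over some interval, so $S_i^*\ge K^*/4$.

At least $2n/3$ processes are non-faulty. Hence, in every execution,
$$n(K^*)^2\le1+24\sum_i(S_i^*)^2.$$
Taking expectations proves the lemma. ■

**Theorem 3** *(Expected Accuracy) If $f<n/3$, then against every adaptive $(f,b)$-adversary the RABA algorithm satisfies*
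$$E[M_T]\le b+O\Big(\epsilon^{-1}\big(\sqrt{b\ln n}+\ln n+\min\{b,\ f\sqrt{b/n}\}\big)\Big),$$
*where the hidden constant is absolute.*

**Proof:** We first show that
$$E[M_T]\le\Lambda+\frac2\epsilon\Big(3+2\sqrt\Lambda+4000\min\{\Lambda,\ f\sqrt{\Lambda/n}\}\Big).\tag{2}$$
If $f^2>n\Lambda$, the minimum is $\Lambda$, and (2) follows from Theorem 2.

Suppose that $f^2\le n\Lambda$. Lemmas 3(b) and 4, with $\Lambda\ge1$, give $n\kappa^2\le100\Lambda+384f\kappa$. By (1),
$$\kappa\le10\sqrt{\Lambda/n}+384f/n\le400\sqrt{\Lambda/n}.$$
By Doob's inequality and Lemma 3(b),
$$E[S^*]\le2\sigma\le2\sqrt\Lambda+4\sqrt{f\kappa}\le2\sqrt\Lambda+2+2f\kappa.$$
Lemma 3(a) now gives $E[Z^*]\le2\sqrt\Lambda+2+10f\kappa$, and Lemma 2 yields (2).

Finally, both $\Lambda-b$ and $\sqrt\Lambda$ are $O(\sqrt{b\ln n}+\ln n)$. If $b\le\ln n$, the minimum in (2) is $O(\ln n)$. Otherwise $\Lambda=O(b)$, and the minimum is $O(\min\{b,f\sqrt{b/n}\})$. ■

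*Remark:* One can run the ABA(UI) algorithm of [GBB11] until its first mistake and then start RABA. This adds at most one mistake to Theorems 2 and 3. It also preserves the deterministic accuracy guarantee [GBB11, Theorem 2], under whose hypotheses the switch never happens.

## 5 Lower Bound for the ABA Problem

We now show that Theorem 3 is tight for constant $\epsilon$. Fix any algorithm that satisfies agreement and termination when there are no faults. It may depend on $n$, $f$ and $b$. The main task is to obtain the term $\min\{b,f\sqrt{b/n}\}$, so until Theorem 4 we assume $b\ge1$ and $1\le f<n/3$. Set
$$T=2b,\qquad\theta=\sqrt{T/n},\qquad\lambda=\min\Big\{\frac12,\ \frac f{8\sqrt{nT}}\Big\},\qquad\gamma=\frac\lambda{20}.$$
Informally, $\theta$ is the number of extra mistakes that one corruption should buy.

Processes with odd index always propose 1, and the others always propose 0. Each group has more than $f$ members, and one group is inaccurate at most $T/2=b$ times. Any adversary that uses these proposals and at most $f$ corruptions is therefore an $(f,b)$-adversary.

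Corrupted processes will continue to run the algorithm. The adversary only chooses their draws, among the outcomes of positive probability, and it gives the feedback once all $n$ processes have decided. Every resulting execution is thus also a possible fault-free execution.

### 5.1 Biasing One Iteration

Given the state at the start of an iteration, the possible sequences of draws form a tree. It branches finitely and has no infinite path, so it is finite. An internal node $z$ belongs to the process that draws there, and that process chooses a child $c$ with probability $\pi_z(c)$. Each leaf carries a decision. The tree does not depend on the correct value of this iteration.

A *steering rule* replaces each $\pi_z$ in one of two ways.

- At a *forced* node, one specified child is chosen.
- At a *tilted* node, child $c$ is chosen with probability $\pi_z(c)(1+\lambda g_z(c))$. Here $g_z$ has mean zero under $\pi_z$, and $-\min\{1,\theta\}\le g_z\le1$. The choice $g_z=0$ is allowed.

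For a tilted node, let $v_z=\sum_c\pi_z(c)g_z(c)^2$. Under the tilted distribution,
$$E[g_z]=\lambda v_z,\qquad v_z/2\le E[g_z^2]\le3v_z/2.\tag{3}$$

**Lemma 5** *(Steering) For every starting state, there are a correct value $y$ and a steering rule with the following properties. Let $F$ be the number of forced nodes visited.*

*(a) $\Pr[\text{decision}\ne y]\ge\frac12+\gamma+\theta E[F]$.*

*(b) The expected sum of $v_z$ over the tilted nodes visited is at most 2.*

**Proof:** At a leaf, let $U$ be the decision. At an internal node, define
$$U(z)=\min\Big\{\sum_c\pi_z(c)U(c),\ \ \theta+\min_cU(c)\Big\}.$$
All these values lie in $[0,1]$.

*Case 1: $U(\text{root})\le\frac12-\gamma$.* Take $y=1$. Where the second expression is strictly smaller, force a child that minimizes $U$. Elsewhere put $g_z=0$. By induction from the leaves, $E[\text{decision}+\theta F]=U(\text{root})$. This gives (a), and (b) is trivial.

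*Case 2: $U(\text{root})>\frac12-\gamma$.* Take $y=0$ and tilt every node, so that $F=0$. At node $z$, put $\Delta(c)=U(c)-U(z)$. By the definition of $U$, we have $\Delta\ge-\min\{1,\theta\}$, and $\Delta$ has non-negative mean under $\pi_z$.

The $\pi_z$-mean of $\min\{\Delta,r\}$ is continuous in $r$. It is non-positive at $r=0$ and non-negative at $r=1$. Choose $r\in[0,1]$ for which it is zero, and let $g_z=\min\{\Delta,r\}$. This is a valid tilt, and
$$0\le U(z)+g_z(c)\le U(c).$$

Let $\phi(u)=u+\frac\lambda2u(1-u)$. On $[0,1]$ we have $\phi'\ge3/4$. By (3), the next node $c$ satisfies
$$E[\phi(U(c))]\ge E[\phi(U(z)+g_z)]\ge\phi(U(z))+\frac34\lambda v_z-\frac\lambda2\cdot\frac32v_z=\phi(U(z)).$$
Since $\phi(0)=0$ and $\phi(1)=1$, it follows that
$$\Pr[\text{decision}=1]\ge\phi\Big(\frac12-\gamma\Big)=\frac12-\gamma+\frac\lambda2\Big(\frac14-\gamma^2\Big)\ge\frac12-\gamma+\frac\lambda{10}=\frac12+\gamma.$$
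This proves (a).

Again by (3), $E[U(c)^2]\ge E[(U(z)+g_z)^2]\ge U(z)^2+v_z/2$. Summing along the path and using $0\le U\le1$ proves (b). ■

### 5.2 The Cost in Corruptions

Apply Lemma 5 in each of the $T$ iterations, and call the result the *steered execution*. Its *history* is the sequence of draws so far, which determines the correct values and the steering rules. A forced node costs at most one corruption. The next lemma shows that all the tilted nodes together are cheap, although every process may have many of them.

**Lemma 6** *(Implementation) An adaptive adversary with no limit on corruptions can generate the steered execution. Apart from the owners of the forced nodes visited, it corrupts at most $3\lambda\sqrt{nT}$ processes in expectation. Each corruption takes place before the draw that it affects.*

**Proof:** The adversary *marks* some processes and corrupts them when it does so. Marks are permanent and are not part of the history. We maintain the following invariant: given the history, the marks are independent, and $P_i$ is marked with a probability $a_i$ that is determined by the history. Initially all $a_i=0$. Put $\alpha=\lambda\theta$, and note that $0<\alpha<1$.

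At a forced node, the adversary corrupts the owner and chooses the specified child. This reveals nothing about the marks.

At a tilted node $z$ of $P_i$, it does two things.

1. If $a_i<\alpha$ and $P_i$ is unmarked, it marks $P_i$ with probability $(\alpha-a_i)/(1-a_i)$. The probability of a mark is now $a=\max\{a_i,\alpha\}$.
2. If $P_i$ is unmarked, the draw follows $\pi_z$. If it is marked, the draw follows $\pi_z(c)(1+\lambda g_z(c)/a)$. This is a distribution, because $\lambda g_z\ge-\alpha\ge-a$ and $g_z$ has mean zero under $\pi_z$.

Given the history, child $c$ then has probability $\pi_z(c)(1+\lambda g_z(c))$, as required. The draw depends on the marks only through that of $P_i$. By Bayes' rule, the invariant persists, with $a_i$ replaced by
$$a'=\frac{a+\lambda g_z(c)}{1+\lambda g_z(c)}=a+\frac{(1-a)\lambda g_z(c)}{1+\lambda g_z(c)}.$$
Since $1+\lambda g_z\ge1/2$, we get $E[a'-a]=0$ and $E[(a'-a)^2]\le2\lambda^2v_z$, given the history.

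Consider the potential $\psi(u)=(\max\{u-\alpha,0\})^2$. The first action does not change $\psi(a_i)$. The derivative of $\psi$ is 2-Lipschitz, so the second action increases $\psi(a_i)$ by at most $2\lambda^2v_z$ in expectation. By Lemma 5(b), the final values satisfy $E[\sum_i\psi(a_i)]\le4\lambda^2T$.

Finally, $a_i\le\alpha+\sqrt{\psi(a_i)}$. By the Cauchy–Schwarz inequality, the expected number of marks is
$$E\Big[\sum_ia_i\Big]\le n\alpha+\sqrt{n\cdot4\lambda^2T}=3\lambda\sqrt{nT}.\qquad■$$

### 5.3 Staying within the Fault Bound

**Lemma 7** *(Truncation) Some adaptive $(f,b)$-adversary achieves*
$$E[M_T]\ge b+\frac1{320}\min\{b,\ f\sqrt{b/n}\}-\sqrt{2b}-1.$$

**Proof:** In the steered execution, let $\frac12+\mu_t$ be the probability of a mistake in iteration $t$, given the history before that iteration. Put
$$A_t=\sum_{s\le t}\mu_s,\qquad N_t=\sum_{s\le t}\Big(m_s-\frac12-\mu_s\Big).$$
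Then $N$ is a martingale whose increments have variance at most $1/4$. Doob's inequality gives $E[\max_t|N_t|]\le\sqrt T$. By Lemma 5(a), $\gamma\le\mu_t\le1/2$.

Let $\rho$ be the largest $t\in\{0,\dots,T\}$ with $A_t\le\gamma T$. Whether $\rho\ge t$ is known before iteration $t$. Moreover,
$$\gamma T-\tfrac12\le A_\rho\le\gamma T,$$
because either $\rho=T$ and $A_T\ge\gamma T$, or $A_{\rho+1}>\gamma T$.

By Lemma 5(a), the expected number of forced nodes in the first $\rho$ iterations is at most $E[A_\rho]/\theta\le\gamma\sqrt{nT}$. With Lemma 6, the expected number of corruptions in these iterations is at most $4\lambda\sqrt{nT}\le f/2$. By Markov's inequality, at most $f$ corruptions are needed with probability at least $1/2$.

The actual adversary follows Lemma 6. It quits after iteration $\rho$, or earlier if it is about to corrupt an $(f+1)$-st process. After quitting, it leaves all draws to the algorithm and uses independent fair bits as the correct values of later iterations. Each of those iterations is a mistake with probability exactly $1/2$.

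Let $\tau$ be the number of iterations completed before it quits. Then $A_\tau\ge0$ always, and $\tau=\rho$ with probability at least $1/2$. Hence $E[A_\tau]\ge\gamma T/2-1/4$. The first $\tau$ iterations contribute $A_\tau+N_\tau$ to $M_T-T/2$. An interrupted iteration contributes at least $-1/2$. Therefore
$$E[M_T]\ge\frac T2+\frac{\gamma T}2-\sqrt T-\frac34.$$
The lemma follows because $\gamma T/2=\min\{T/80,\ f\sqrt{T/n}/320\}$ and $T=2b$. ■

The remaining terms of the lower bound are present even without faults. We use the following result of Filmus, Hanneke, Mehalel and Moran [FHMM23, Section 2.3].

**Fact 1** *There is a constant $c_1>0$ such that the following holds for all integers $n\ge2$ and $b\ge0$. Consider any rule that chooses $p_t\in[0,1]$ from the binary predictions of $n$ experts up to time $t$ and the correct values before time $t$. Then there is a finite sequence on which some expert errs at most $b$ times and $\sum_t|p_t-y_t|\ge b+c_1(\sqrt{b\ln n}+\ln n)$.*

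**Theorem 4** *(Lower Bound) There is a constant $c>0$ such that the following holds for all integers $n\ge2$, $0\le f<n/3$ and $b\ge0$. For every algorithm in the model of Section 2 that satisfies agreement and termination, some adaptive $(f,b)$-adversary achieves*
$$E[M_T]\ge b+c\Big(\sqrt{b\ln n}+\ln n+\min\{b,\ f\sqrt{b/n}\}\Big).$$
*This adversary never alters a draw or a message that an uncorrupted process has already produced.*

**Proof:** Run the algorithm without faults on a fixed sequence of proposals and correct values. Its probability of deciding 1 in iteration $t$ defines a rule as in Fact 1. So some adversary with no corruptions achieves regret at least $c_1X$, where $X=\sqrt{b\ln n}+\ln n$.

Let $Y=\min\{b,f\sqrt{b/n}\}$. If $Y=0$, we are done. Otherwise, Lemma 7 gives an adversary with regret at least $Y/320-2X$, since $\sqrt{2b}+1\le2X$. Let $r$ be the larger of the two regrets. Then $X\le r/c_1$ and $Y\le320(1+2/c_1)r$, so $r=\Omega(X+Y)$. ■

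## 6 RABA Algorithm with Leader Election

The attack of Section 5 chooses its victims as the execution unfolds. We now show that this is necessary: against a static adversary, the term that depends on $f$ can be removed. We use Feige's leader election protocol [Fei99] in the following form.

**Fact 2** *There is a constant $c_0>0$ such that for every $n$ there is a protocol, with a bounded number of rounds and messages of bounded length, for electing one of $n$ processes over a broadcast channel. Against any static full-information adversary that controls fewer than $n/3$ processes, it elects a non-faulty process with probability at least $c_0$. This holds even if the faulty processes speak last in every round.*

We run this protocol using the broadcast of Section 3. The *RABAL algorithm* is obtained from Figure 1 by replacing the walk and the token with the following rule. Initially there is no leader.

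```
// Step 3' (coin iterations only)
if (there is no leader) then { elect a leader;  D := 0; }
the leader tosses a bit that is 1 with probability p, and broadcasts it;
x := agreed bit;

// Step 5' (replaces the update of D; coin iterations only)
D := D + |x - y| - |p - y|;
if (D ≥ 1) then dismiss the leader;
```

**Theorem 5** *(Static Faults) If $f<n/3$, the RABAL algorithm satisfies agreement, termination and the bound of Theorem 2. Against every static $(f,b)$-adversary,*
$$E[M_T]\le b+O\big(\epsilon^{-1}(\sqrt{b\ln n}+\ln n)\big).$$

**Proof:** Agreement follows as in Theorem 1, and each iteration has a bounded number of broadcasts. The proofs of Lemma 1, Theorem 2 and Lemma 2 do not depend on how a coin iteration reaches its decision, so they still apply. It suffices to show that $E[Z^*]=O(\sqrt\Lambda)$.

Let $G$ be the number of elections, and let $G'$ be the number that choose a non-faulty leader. An account never reaches 2, so $Z^*\le2G$. Fact 2 applies to each election given the past, so $E[G']\ge c_0E[G]$.

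Let $S_t$ be the sum of $m_s-\ell_s$ over the coin iterations $s\le t$ that have a non-faulty leader. The faulty set is fixed in advance, and the leader tosses after $y_s$ and $p_s$ are fixed. So $S$ is a martingale, and its increment in such an iteration has conditional variance $\ell_s(1-\ell_s)\le\ell_s$. By Lemma 1 and Doob's inequality, $E[\max_tS_t]\le2\sqrt\Lambda$.

Each dismissed non-faulty leader added at least 1 to $S$, and only the last leader can remain in office. Hence $G'\le1+\max_{0\le t\le T}S_t$. Combining these bounds gives $E[Z^*]\le(2/c_0)(1+2\sqrt\Lambda)$. ■

By Fact 1, this regret is optimal up to a constant factor when $\epsilon$ is constant.

## 7 Conclusion and Future Work

We have determined the optimal regret of synchronous ABA up to a constant factor, for $f<n/3$ and a full-information adversary that fixes each correct value at the start of its iteration. The factor 2 in the at-least-one accuracy theorem of [GBB11] can be replaced by 1 in expectation, while a bound of the original form still holds in every execution. Static faults do not change the order of the regret. Adaptive faults add a term of order $\min\{b,f\sqrt{b/n}\}$.

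Several questions remain. The constants in our upper and lower bounds are far apart. Our algorithm uses only about one more instance of BA per iteration than that of [GBB11] in the long run, but a single iteration may need $O(n\log n)$ of them in sequence. It would be useful to know how the regret depends on a limit on the rounds per iteration. We have also not treated asynchronous systems, or algorithms that terminate only with probability one.
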